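\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\huge The Minimax Cost of a Packet Schedule in Latency-Constrained Edge Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an edge node that must minimize the empirical loss of $N$ samples by a deadline, while the samples are still arriving in packets with a fixed overhead. Skatchkovsky and Simeone bounded from above the optimality gap of Stochastic Gradient Descent (SGD) in this setting, and used the bound to tune a common packet size. This letter determines, for every sequence of packet sizes, the smallest gap that any randomized first-order algorithm can guarantee on smooth strongly convex losses. The result is tight up to factors that depend only on the condition number, down to gaps of order $1/N^2$. A sample turns out to cost $1/(1+r)$ times as much as if it had never been sent, where $r$ is the number of gradient evaluations spent on already used samples after its own first use. Consequently, under tight deadlines, equal packets are order-optimal if computation is no faster than communication, but can be polynomially suboptimal otherwise. With a fast processor, constant overhead, and a deadline equal to the raw transmission time, the optimal gap is $\Theta(N^{-2}\log N)$, the best gap with equal packets is $\Theta(N^{-3/2})$, and SGD with independent sampling stays at $\Omega(N^{-1})$.
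\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a model is trained at the network edge on data held by a user device, the link and the processor share one latency budget. Skatchkovsky and Simeone \cite{SS} proposed to overlap their work. The device sends its $N$ samples in random order, in blocks of $n_c$ samples that each carry an overhead $n_o$, and the edge node runs Stochastic Gradient Descent (SGD) on whatever has arrived. They derived an upper bound on the optimality gap at the deadline and selected $n_c$ by minimizing it. This leaves open how much is lost by using SGD, how much is lost by using blocks of equal size, and how much loss is unavoidable.

Later research on timely edge learning has addressed resource allocation and data selection \cite{Sun,Liu}. In optimization, the lower bounds for finite sums in \cite{AB,WS,Hannah} take all samples to be available from the start, and they fix the number of gradient evaluations only up to a constant factor. This is too coarse for our problem, in which moving the deadline by $o(N)$ can change the gap by a power of $N$. The lower bounds for sampling without replacement in \cite{Cha,survey} concern specific algorithms, and streaming variance reduction \cite{Frostig} targets the population loss at accuracy $1/N$. The closest model is continual finite-sum minimization \cite{continual}, where samples arrive one at a time and every prefix has to be solved. That model counts the total number of evaluations and has no deadline, and the lower bounds of \cite{continual} apply to linear-span methods.

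In this work, we give a formula for the minimax gap of an arbitrary packet schedule. The lower bound holds for all adaptive randomized first-order algorithms, and an explicit algorithm attains it. The formula shows that what matters, besides delivering a sample and evaluating its gradient, is the time left afterwards for \emph{repeated} evaluations. We then optimize the formula over schedules, with and without the restriction to equal blocks.

Several of our tools are borrowed. The algorithm combines stored gradients, as in SAGA \cite{SAGA}, with a recursive gradient estimate, as in SARAH \cite{SARAH}, and it treats old and new samples separately, as in \cite{continual}. Conditioning a Gaussian prior on adaptive linear measurements is standard in information-based complexity \cite{TWW}. Geometric block sizes are classical for minimizing completion time in lot streaming and divisible load scheduling \cite{PB,Yang}. Our contributions are the dependence of the learning error on the whole schedule and the construction that proves it unavoidable.

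Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:ass} lists the assumptions. The results are stated and discussed in Sec.~\ref{sec:main} and illustrated in Sec.~\ref{sec:num}. Sec.~\ref{sec:concl} concludes, and the appendices contain the proofs.

\section{System model}
\label{sec:model}

We use the model of \cite{SS}, except that the block sizes and the training algorithm are now free. A device holds $N\ge2$ samples and transmits them in uniformly random order over an error-free channel. We number the samples $x_1,\dots,x_N$ in this order and write $f_i(w)=\ell(w,x_i)$ for the loss of the model $w\in\mathbb{R}^d$ on sample $i$. The edge node seeks the minimizer $w^*$ of
\begin{equation}
\cL(w)=\frac1N\sum_{i=1}^N f_i(w).
\end{equation}

Sending one sample takes one time unit, and each block takes $n_o$ further units. A \emph{schedule} is a sequence of positive integer block sizes $n_1,n_2,\dots$ with sum at most $N$. If sample $i$ belongs to block $b$, it arrives at time $t_i=n_1+\dots+n_b+bn_o$. A schedule has \emph{equal blocks} if all its blocks have one size $n_c$, except that the last may be shorter.

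The edge node accesses the data through \emph{calls}. A call selects a sample $i$ that has arrived and any point $w$, takes time $\tau_p$, and returns $f_i(w)$ and $\nabla f_i(w)$. One SGD update is thus one call. Calls are executed one at a time, concurrently with transmission, and must end by the deadline $T$. The node then outputs a model $\hat w$. All other computation is free, and the calls and the output may depend in any way on earlier answers and on random bits. We consider only schedules that leave time for a call, i.e., $t_1+\tau_p\le T$.

The first call to a sample is its \emph{first reading}, and every later call to it is a \emph{revisit}. Suppose that the node reads samples $1,\dots,m$, each as early as possible. As shown in Appendix~A, the number of calls left for revisits after the first reading of sample $i\le m$ is
\begin{equation}
\label{eq:r}
r_i(m)=\min_{1\le l\le i}\Big\{\Big\lfloor\frac{T-t_l}{\tau_p}\Big\rfloor-(m-l+1)\Big\}.
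\end{equation}
We say that $m$ is \emph{feasible} if sample $m$ is sent and $r_m(m)\ge0$. The feasible values form an interval $\{1,\dots,m^*\}$.

\section{Technical assumptions}
\label{sec:ass}

Fix $L>c>0$ and $M>0$, and let $\kappa=L/c$. We assume that:
\begin{enumerate}
\item[$(A_1)$] each $f_i$ has an $L$-Lipschitz gradient;
\item[$(A_2)$] each $f_i$ is $c$-strongly convex;
\item[$(A_3)$] the gradient variance at the optimum satisfies $\frac1N\sum_i\|\nabla f_i(w^*)\|^2\le M$;
\item[$(A_4)$] the optimum satisfies $\|w^*\|^2\le M/c^2$.
\end{enumerate}
Assumption $(A_4)$ is a normalization, since it can be met by enlarging $M$. Assumption $(A_2)$ is stronger than the convexity and Polyak--{\L}ojasiewicz conditions of \cite{SS}. This strengthens our lower bound and restricts our upper bound. The instances used in the lower bound have gradient variance at most $M$ at every point and over every subset of samples, so they also meet the variance assumption of \cite{SS}.

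The \emph{minimax gap} of a schedule is
\begin{equation}
\cG=\sup_{d\ge1}\ \inf_{\text{algorithms}}\ \sup_{\text{losses obeying }(A_1)\text{--}(A_4)}\E\big[\cL(\hat w)-\cL(w^*)\big],
\end{equation}
where the expectation is over the transmission order and the random bits. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ that depends only on $\kappa$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. In Corollary~\ref{cor} and its proof, the constants may also depend on $\tau_p$.

\section{Convergence analysis}
\label{sec:main}

This section first characterizes the minimax gap of a given schedule, and then optimizes the schedule. Define
\begin{equation}
\label{eq:psi}
\Psi=\min_{1\le m\le m^*}\Big\{\frac1m-\frac1N+\frac1{m^2}\sum_{i=1}^m\frac1{1+r_i(m)}\Big\}.
\end{equation}
Let $\Psi^\circ$ be the same minimum with the terms for which $r_i(m)>3N/4$ omitted from the sum.

\begin{Theorem}
\label{th}
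Under $(A_1)$--$(A_4)$, for all $N$, $T$, $\tau_p$, $n_o$ and every schedule,
\begin{equation}
\label{eq:main}
\frac Mc\,\Psi^\circ\ \lesssim\ \cG\ \lesssim\ \frac Mc\,\Psi,
\qquad\text{and}\qquad \Psi\le3\Psi^\circ+\frac2{N^2}.
\end{equation}
Moreover, $\cG\asymp(M/c)\Psi$ if any one of the conditions $m^*<N$, $\ T\le\frac74\tau_pN$, or $\Psi\ge4/N^2$ holds.\\
\textit{Proof}: See Appendix A.
\end{Theorem}

The term $1/m-1/N$ in (\ref{eq:psi}) is the familiar variance of sampling without replacement. For $m\ge N/2$, it charges about $M/(cN^2)$ for each unread sample, whereas the bound in \cite[Corollary~1]{SS} charges order $1/N$ for each missing sample. The sum in (\ref{eq:psi}) shows that reading a sample does not remove this charge. The charge is divided by one plus the number of revisits that follow, and these may be revisits of \emph{any} samples. Intuitively, each new sample moves the optimum in an unforeseen direction, and the gradients computed earlier must be corrected for this move. First readings are too noisy to measure the correction. Revisits made before the move do not probe its direction.

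The sampling rule of \cite{SS} cannot exploit small values of $\Psi$. Take $f_i(w)=\frac c2(w-x_i)^2$ with independent uniform $x_i\in\{\pm\sqrt M/c\}$. If $U$ samples are left unread, the conditional variance of $w^*$ is at least $UM/(cN)^2$. Suppose that every call draws an available sample uniformly and independently. Then sample $i$ is drawn with probability at most $1/i$ per call. Counting only the samples $i>N/2$ gives
\begin{equation}
\label{eq:sgd}
\E[\cL(\hat w)-\cL(w^*)]\ge\frac{M\,\E[U]}{2cN^2}\ge\frac{M}{4cN}\Big(1-\frac2N\Big)^{T/\tau_p}
\end{equation}
for all schedules and step sizes (see \cite[Sec.~3]{Hannah} for a similar argument). This is $\Omega(1/N)$ when $T/\tau_p=O(N)$.

We next optimize the schedule. Let $T_0=\max\{1,\tau_p\}N$ be the time that the slower of the two resources needs to handle every sample once. Define $\lambda$ by the following table.
\begin{center}
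\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $\tau_p<1$ & $\tau_p=1$ & $\tau_p>1$\\\hline
all schedules & $n_o\log(N/n_o)$ & $\sqrt{Nn_o}$ & $n_o+\sqrt N$\\
equal blocks & $\sqrt{Nn_o}$ & $\sqrt{Nn_o}$ & $n_o+\sqrt N$
\end{tabular}
\end{center}

\begin{corollary}
\label{cor}
There are constants $c_0,C_0>0$, depending only on $\kappa$ and $\tau_p$, for which the following holds when $1\le n_o\le c_0N$. Let $\cG^*$ be the smallest minimax gap in either class of schedules, and let $\lambda$ be the corresponding entry of the table. If $T=T_0-s$ with $0\le s\le T_0/2$, then
\begin{equation}
\label{eq:short}
\cG^*\asymp\frac{M}{cN^2}\,(s+\lambda).
\end{equation}
If $T=T_0+s$ with $C_0\lambda\le s\le\tau_pN/2$, then
\begin{equation}
\label{eq:long}
\cG^*\asymp\frac{M}{cN^2}\times
\begin{cases}\log(N/s)&\text{if }\tau_p<1,\\ N/s&\text{if }\tau_p\ge1.\end{cases}
\end{equation}
\textit{Proof}: See Appendix B.
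\end{corollary}

The proof gives an order-optimal answer to the block size question of \cite{SS}. Among equal blocks, one may take $n_c=\lceil\sqrt{Nn_o}\rceil$ if $\tau_p\le1$, and $n_c=\lceil n_o/(\tau_p-1)\rceil$ if $\tau_p>1$. When $\tau_p<1$, it is better to let the blocks shrink geometrically towards the deadline. For $T=N$ and constant overhead, optimizing the algorithm then improves the gap from $\Omega(N^{-1})$ to $\Theta(N^{-3/2})$. Freeing the block sizes improves it to $\Theta(N^{-2}\log N)$, and no further improvement in order is possible.

Equation (\ref{eq:long}) covers deadlines at which every sample can be delivered and read, so that the gap is due entirely to the shortage of revisits. For a fast processor it reveals a plateau. With constant overhead, extending the deadline from $N$ to $N+N^{0.99}$ gains only a constant factor, and extending it by half a pass over the data gains only a factor of order $\log N$.

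\section{Numerical example}
\label{sec:num}

We evaluate (\ref{eq:psi}) for the dataset size $N=18576$ used in \cite{SS}, with $T=N$, $\tau_p=1/2$ and $n_o=10$. The figures are values of the formula. They do not include the constants of Theorem~\ref{th}, and no training was simulated. The following schedule delivers $m=18456$ samples.
\begin{center}
\begin{tabular}{l|cccccccccc}
block size & 8456&4600&2500&1350&750&400&220&110&50&20\\\hline
$r_i(m)$ in the block & 1764&1000&580&360&190&120&60&40&30&20
\end{tabular}
\end{center}
It leaves $120$ samples unread, and the sum in (\ref{eq:psi}) is below $33.6$, so $N^2\Psi<155$.

For equal blocks, let $D=N-m^*$ and let $B$ blocks contain the first $m^*$ samples. If $B\ge2$, inequality (\ref{eq:blocks}) of Appendix~B, applied to the last two blocks, gives $n_c\le4(D-10B)+20$. Hence $N-D\le Bn_c\le(D+5)^2/10$, which forces $D\ge422$. If $B=1$, it gives $D\ge N/3$. Thus $N^2\Psi\ge422$ for every $n_c$. Independent sampling, under any schedule, leaves on average at least $\sum_i\max\{0,1-2(N-i)/i\}>3500$ samples unread.

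\section{Conclusions}
\label{sec:concl}

We have characterized the minimax gap of pipelined edge learning as a function of the whole packet schedule, and identified when equal blocks are suboptimal. The characterization does not cover long deadlines at which the gap falls below order $1/N^2$, and it does not determine the dependence on $\kappa$. The lower bound uses a large dimension and Hessians that vary on the scale $N^{-1/2}$, so narrower loss classes may admit smaller gaps. As in \cite{SS}, the criterion is the training loss and the device sends its samples in random order. Devices that select or summarize their data, and channels with errors, remain to be studied.

\appendices
\section{Proof of Theorem 1}

Replacing $f_i(w)$ by $(c/M)f_i(w\sqrt M/c)$, we may assume that $c=M=1$ and $L=\kappa$.

\subsection{Preliminaries}

Each call can be postponed until the next time of the form $T-j\tau_p$, with $j$ an integer, and idle slots can be filled with calls to sample~1. We may therefore assume that an algorithm makes exactly $Q=\lfloor(T-t_1)/\tau_p\rfloor$ calls, in consecutive slots ending at $T$.

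\begin{lemma}
\label{lem}
(a) If a run reads $m$ distinct samples and makes $\hat r_k$ revisits after its $k$-th first reading, then $m\le m^*$ and $\hat r_k\le r_k(m)$. (b) For every $m\le m^*$, one can reserve slots for the first readings of samples $1,\dots,m$, in this order, so that exactly $r_i(m)$ unreserved slots follow the slot of sample $i$.
\end{lemma}
\begin{IEEEproof}
(a) One of the first $l$ samples read has index at least $l$, so the $l$-th first reading starts no earlier than $t_l$. From that call on, there are at most $\lfloor(T-t_l)/\tau_p\rfloor$ calls. They include $m-l+1$ first readings and, for each $k\ge l$, at least $\hat r_k$ revisits. Hence $0\le\hat r_k\le r_k(m)$.

(b) Read sample $i$ when $r_i(m)+m-i+1$ slots remain, counting the current one. This number is positive, strictly decreasing in $i$, and at most $\lfloor(T-t_i)/\tau_p\rfloor$.
\end{IEEEproof}

For a given $m$, the terms omitted from $\Psi^\circ$ contribute at most $2/(mN)$ to (\ref{eq:psi}). This is at most $2(1/m-1/N)$ if $m<N$, and equals $2/N^2$ if $m=N$. Thus $\Psi\le3\Psi^\circ+2/N^2$. The additive term is not needed if $m^*<N$. It is also not needed if $T\le\frac74\tau_pN$, since then $r_i(N)\le3N/4$ for all $i$. It remains to prove the two bounds on $\cG$ in (\ref{eq:main}).

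\subsection{Upper bound}

Fix a feasible $m$ and reserve slots as in Lemma~\ref{lem}(b). Write $r_i=r_i(m)$, which is nonincreasing in $i$, and set $H=\sum_{i\le m}1/(1+r_i)$ and $m'=\lceil m/2\rceil$. By smoothness, it suffices to achieve
\begin{equation}
\label{eq:goal}
\E\|\hat w-w^*\|^2\lesssim\frac1m-\frac1N+\frac H{m^2}.
\end{equation}

We use two elementary facts. First, the vectors $\nabla f_i(w^*)$ sum to zero and are randomly ordered. Hence any fixed set $I$ of $k\ge1$ indices satisfies
\begin{equation}
\label{eq:wor}
\E\Big\|\sum_{i\in I}\nabla f_i(w^*)\Big\|^2\le\frac{k(N-k)}{N-1}\le k.
\end{equation}
Second, for $l_0\ge1$ and $K\ge0$, induction on $l\ge1$ shows that
\begin{equation}
\label{eq:rec}
\delta_{l+1}\le\Big(1-\frac2{l+l_0}\Big)\delta_l+\frac K{(l+l_0)^2}
\quad\text{implies}\quad
\delta_l\le\frac{\max\{K,(1+l_0)\delta_1\}}{l+l_0}.
\end{equation}

\emph{Step 1: first readings.} Read sample $i$ at a point $a_i$ and store $h_i=\nabla f_i(a_i)$. Here $a_1=0$, $a_{i+1}=a_i-\alpha_ih_i$ with $\alpha_i=4/(i+16\kappa^2)$ for $i<m'$, and $a_i=a_{m'}$ for $i>m'$.

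Let $i<m'$. Given the first $i-1$ samples, the mean of $h_i$ is $\nabla F_i(a_i)$, where $F_i$ is the average of $f_i,\dots,f_N$. Strong convexity gives
\[
2\ip{\nabla F_i(a_i)}{a_i-w^*}\ge\|a_i-w^*\|^2-\|\nabla F_i(w^*)\|^2,
\]
and (\ref{eq:wor}) gives $\E\|\nabla F_i(w^*)\|^2\le1/(N-i+1)\le1/i$. With $\delta_i=\E\|a_i-w^*\|^2$, we also have $\E\|h_i\|^2\le2\kappa^2\delta_i+2$. Therefore
\[
\delta_{i+1}\le(1-\alpha_i+2\kappa^2\alpha_i^2)\delta_i+\alpha_i/i+2\alpha_i^2 .
\]
Since $2\kappa^2\alpha_i\le1/2$ and $\delta_1\le1$, (\ref{eq:rec}) yields
\begin{equation}
\label{eq:a}
\E\|a_i-w^*\|^2\lesssim1/i\qquad(1\le i\le m).
\end{equation}

\emph{Step 2: allocation of the revisits.} Let $q_0\ge8$ be a power of two, to be fixed in Step~4 as a function of $\kappa$. No implicit constant depends on $q_0$ until then. Let $n$ be the number of indices with $r_i\ge2q_0$. Then
\begin{equation}
\label{eq:drop}
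m-n\le2q_0H.
\end{equation}
If $n<m'$, then $1/m\le4q_0H/m^2$, and the output $a_{m'}$ satisfies (\ref{eq:goal}). Assume from now on that $n\ge m'$.

Assign to each $i\le n$ the power of two $q$ such that $2q\le r_{\max\{i,m'\}}<4q$. This partitions $\{1,\dots,n\}$ into consecutive groups $I_1,\dots,I_J$ with values $q_1>\dots>q_J\ge q_0$. Let $k_j$ be the size of $I_j$ and $m_j$ its last element, so that $m_j\ge m/2$. Since $1/(1+r_i)$ is nondecreasing,
\begin{equation}
\label{eq:groups}
\sum_{j=1}^J\frac{k_j}{q_j}\le4\sum_{i\le n}\frac1{1+r_{\max\{i,m'\}}}\le8H .
\end{equation}
Number the unreserved slots backwards from the deadline, and give slots $q_j+1,\dots,2q_j$ to stage $j$. The stages are disjoint and occur in order. Stage $j$ follows the first reading of sample $m_j$, because $r_{m_j}\ge2q_j$.

\emph{Step 3: one stage.} Let $G_k=\sum_{i\le k}\nabla f_i$. Stage $j$ produces a point $u_j$ and an estimate $g_j$ of $G_{m_j}(u_j)$, with error $e_j=g_j-G_{m_j}(u_j)$. Initially $m_0=0$, $u_0=a_{m'}$ and $g_0=e_0=0$.

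Condition on the transmission order and on the earlier stages. The map $\Phi_j=G_{m_j}+e_{j-1}$ is the gradient of an $m_j$-strongly convex and $\kappa m_j$-smooth function. Let $z$ be its zero. Three revisits give the unbiased estimate
\begin{equation}
\hat\Phi_j(w)=g_{j-1}+m_{j-1}\big(\nabla f_{\iota}(w)-\nabla f_{\iota}(u_{j-1})\big)+\sum_{i\in I_j}h_i+\frac{\nabla f_{\iota'}(w)-h_{\iota'}}{\pi_{\iota'}}
\end{equation}
of $\Phi_j(w)$. Here $\iota$ is uniform on $\{1,\dots,m_{j-1}\}$, and its term is absent for $j=1$. Independently, $\iota'\in I_j$ has law $\pi_i=1/(Z_j\sqrt i)$, where $Z_j=\sum_{i\in I_j}i^{-1/2}$. Since $k_1\ge m/2$, we have $Z_j\lesssim k_j/\sqrt m$ for every $j$, and hence $\sum_{i\in I_j}1/\pi_i\lesssim k_j^2$.

The variance of $\hat\Phi_j(w)$ is at most $\kappa^2m^2\|w-u_{j-1}\|^2+\kappa^2\sum_{i\in I_j}\|w-a_i\|^2/\pi_i$. Also, $m_j\|u_{j-1}-z\|\le\|\Phi_j(u_{j-1})\|$. Thus, for some $C_1=C_1(\kappa)\ge1$,
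\begin{equation}
\label{eq:second}
\E\|\hat\Phi_j(w)\|^2\le C_1\big(m_j^2\|w-z\|^2+W_j\big),\qquad
W_j=\|\Phi_j(u_{j-1})\|^2+\sum_{i\in I_j}\frac{\|u_{j-1}-a_i\|^2}{\pi_i}.
\end{equation}

Let $p=\lfloor q_j/6\rfloor\ge q_j/12$. Starting from $v_1=u_{j-1}$, take $p$ steps
\[
v_{l+1}=v_l-\frac{2}{m_j(l+2C_1)}\hat\Phi_j(v_l)
\]
with fresh estimates, and set $u_j=v_{p+1}$. Let $g_j$ be the average of $p$ further estimates $\hat\Phi_j(u_j)$. The stage uses at most $6p\le q_j$ calls.

By strong convexity and (\ref{eq:second}), the sequence $\E\|v_l-z\|^2$ obeys (\ref{eq:rec}) with $l_0=2C_1$ and $K=4C_1W_j/m_j^2$, and its first term is at most $W_j/m_j^2$. Hence $\E\|\Phi_j(u_j)\|^2\lesssim m_j^2\,\E\|u_j-z\|^2\lesssim W_j/q_j$. The increment $e_j-e_{j-1}=g_j-\Phi_j(u_j)$ has mean zero given everything up to the computation of $u_j$. Using (\ref{eq:second}) once more and removing the conditioning, we obtain
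\begin{equation}
\label{eq:stage}
\E\|e_j-e_{j-1}\|^2+\E\|g_j\|^2\lesssim\E[W_j]/q_j .
\end{equation}

\emph{Step 4: summing over the stages.} Let $Y_j=\sum_{l=1}^j\E[W_l]/q_l$, which is finite, and let $U_j=\E\|u_j-w^*\|^2$. The increments of $e_j$ are orthogonal, so $\E\|e_j\|^2+\E\|g_j\|^2\lesssim Y_j$. Strong convexity gives $m_j\|u_j-w^*\|\le\|g_j\|+\|e_j\|+\|G_{m_j}(w^*)\|$. By (\ref{eq:wor}),
\begin{equation}
\label{eq:U}
m^2U_j\lesssim Y_j+\frac{m_j(N-m_j)}{N-1}\qquad(j\ge1).
\end{equation}
In particular $mU_j\lesssim1+Y_J/m$, and this also holds for $j=0$ by (\ref{eq:a}).

Now $\Phi_j(u_{j-1})=g_{j-1}+\sum_{i\in I_j}\nabla f_i(u_{j-1})$. Comparing $u_{j-1}$ and $a_i$ with $w^*$, and using (\ref{eq:wor}) and (\ref{eq:a}), we get
\[
\E[W_j]\lesssim Y_J+k_j+k_j^2U_{j-1}+Z_j^2\lesssim Y_J+k_j(1+Y_J/m).
\]
Divide by $q_j$ and sum over $j$. Since $\sum_j1/q_j\le2/q_0$ and $\sum_jk_j\le m$, (\ref{eq:groups}) gives $Y_J\le C_2(H+Y_J/q_0)$, where $C_2$ depends only on $\kappa$. Fix $q_0\ge2C_2$, so that $Y_J\lesssim H$. Finally,
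\[
\frac{n(N-n)}{N-1}\le2m^2\Big(\frac1m-\frac1N\Big)+2(m-n).
\]
By (\ref{eq:drop}) and (\ref{eq:U}), the output $\hat w=u_J$ satisfies (\ref{eq:goal}).

\subsection{Lower bound}

We draw the losses from exchangeable distributions, so the random transmission order has no effect. Our estimates are uniform over deterministic algorithms. By conditioning on the random bits, they extend to randomized ones. Note that $\Psi^\circ\le\Psi\le2/m^*$.

Suppose first that $m^*<N/2$. Take $f_i(w)=(w-x_i)^2/2$ on $\mathbb{R}$. Draw $p$ uniformly from $[0,1]$, and then draw independent signs $x_i$ equal to $+1$ with probability $p$. The algorithm sees at most $m^*$ signs, and we may reveal more until it has seen exactly $m^*$. The unseen signs have total weight at least $1/2$ in $w^*=\frac1N\sum_ix_i$, so the conditional variance of $w^*$ is at least that of $p$. The latter has mean $1/(6(m^*+2))$. The expected gap is therefore at least $1/(36m^*)\ge\Psi/72$.

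From now on $m^*\ge N/2$. We let $d\to\infty$ with all other parameters fixed. We use the following bound, valid for $Z\sim\mathcal N(\mu,\sigma^2I_n)$ with any $\mu$ and $\sigma>0$:
\begin{equation}
\label{eq:ball}
\Pr\big[\|Z\|^2\le\sigma^2n/4\big]\le e^{3n/8}\,\E\big[e^{-3\|Z\|^2/(2\sigma^2)}\big]\le e^{3n/8}2^{-n}\le e^{-n/4}.
\end{equation}

\emph{Step 1: the instance.} Fix a smooth function $\chi_0:\mathbb{R}\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Set $\rho=8/\sqrt N$ and $\chi(w)=\chi_0(\|w\|^2/\rho^2)$. Let the vectors $\xi_1,\dots,\xi_N\in\mathbb{R}^d$ and the matrices $A_0,\dots,A_N\in\mathbb{R}^{d\times d}$ have independent $\mathcal N(0,1/d)$ entries, and define
\begin{equation}
\label{eq:inst}
f_i(w)=\tfrac12\|w\|^2+\ip{\xi_i}{w}+\epsilon\,\chi(w)\,w^{T}(A_0+A_i)w .
\end{equation}
The algorithm needs to learn the action of the common matrix $A_0$. In a first reading this action is masked by $\xi_i$, and in a revisit it is masked by $A_i$. The cutoff $\chi$ prevents the algorithm from amplifying the signal with distant queries, as gradient transport methods do \cite{IGT}.

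By scaling, the Hessian of $\chi(w)w^TAw$ has norm at most $C_3\|A\|$, where $C_3\ge1$ is independent of $\rho$ and $d$. Put $\theta=\min\{\frac12,\frac{\kappa-1}{\kappa+1}\}$ and $\epsilon=\theta/(6C_3)$. Let $\mathcal E_1$ be the event that $\|\xi_i\|\le2$ and $\|A_i\|\le3$ for all $i$, and that $\|\frac1N\sum_i\xi_i\|\le2/\sqrt N$. These three types of norm converge in probability to $1$, $2$ and $1/\sqrt N$, respectively, so $\Pr[\mathcal E_1]\to1$.

On $\mathcal E_1$, all Hessians have their spectrum in $[1-\theta,1+\theta]\subseteq[\frac12,\frac32]$. Consequently $\|w^*\|\le2\|\nabla\cL(0)\|\le\rho/2$. Also $\|\nabla f_i(w)-w\|\le2+\rho\le10$ for all $w$. The rescaled losses $f_i(20w)/(400(1-\theta))$ therefore satisfy $(A_1)$--$(A_4)$, with gradient variance at most $1$ at every point and over every subset. Rescaling changes the gap by a constant factor, so we work with (\ref{eq:inst}). On answers that no admissible instance produces, we extend the algorithm arbitrarily.

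On $\mathcal E_1$, the gap is at least $\|\hat w-w^*\|^2/4$, and projecting $\hat w$ onto the ball of radius $\rho/2$ does not increase this distance. We thus assume $\|\hat w\|\le\rho/2$ and bound $\Delta=N^2\|\hat w-w^*\|^2$ from below.

Denote the calls by $(i_j,w_j)$, $j=1,\dots,Q$, and put $w_{Q+1}=\hat w$. Let $V_j$ be the span of $w_1,\dots,w_j$, and let $P_j$ be the orthogonal projection onto $V_j^\perp$. Let $j_1<\dots<j_m$ be the calls that are first readings, and let $\hat r_k$ be the number of revisits after call $j_k$. All these objects are functions of the transcript of calls and answers.

\emph{Step 2: unread samples move the optimum in new directions.} Let $u_j$ be the number of samples not read in the first $j-1$ calls. We claim that there is an event $\mathcal E_2$, with $\Pr[\mathcal E_2]\to1$, such that on $\mathcal E_1\cap\mathcal E_2$
\begin{equation}
\label{eq:new}
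\|P_jw^*\|\ge\frac{\sqrt{u_j}}{6N}\qquad(1\le j\le Q+1).
\end{equation}

Fix $j$. Condition on all the matrices, on the first $j-1$ answers, and on the vectors $\xi_i$ of the samples read so far. Then $V_j$ and $u_j$ are determined, and the other $\xi_i$ retain their prior law. We may assume $u_j\ge1$. For fixed $v$, the vector $\nabla\cL(v)$ is Gaussian with covariance $u_jI_d/(N^2d)$. Choose a $1/(6N)$-net of the ball of radius $\rho$ in $V_j$, with at most $(1+12N\rho)^{Q+1}$ points. This number does not depend on $d$. By (\ref{eq:ball}) and a union bound, with probability tending to one we have $\|\nabla\cL(v)\|>\sqrt{u_j}/(2N)$ for all $j$ with $u_j\ge1$ and all points $v$ of the corresponding net. This is the event $\mathcal E_2$.

On $\mathcal E_1$, the projection of $w^*$ onto $V_j$ lies in that ball, so some net point satisfies $\|\nabla\cL(v)\|\le\frac32(\|P_jw^*\|+\frac1{6N})$. This proves (\ref{eq:new}). Taking $j=Q+1$, and then $j=j_k$, for which $u_j=N-k+1\ge m-k+1$, we obtain
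\begin{equation}
\label{eq:new2}
\Delta\ge\frac{N-m}{36},\qquad N^2\|P_{j_k}\hat w\|^2\ge\frac{m-k+1}{72}-\Delta\quad(1\le k\le m).
\end{equation}

\emph{Step 3: perturbations that the algorithm cannot see.} Suppose that scalars $a_1,\dots,a_N$ and vectors $b_0,\dots,b_N\in\mathbb{R}^d$ are functions of the transcript and satisfy
\begin{equation}
\label{eq:inv}
a_{i_j}+\chi(w_j)\ip{b_0+b_{i_j}}{w_j}=0\qquad(1\le j\le Q).
\end{equation}
Define
\[
\Lambda=\frac1N\sum_{i=1}^N\big(a_i+\ip{b_0+b_i}{\hat w}\big),\qquad
\nu^2=\epsilon^2\sum_{i=1}^Na_i^2+\sum_{i=0}^N\|b_i\|^2 .
\]
We claim that the following event has probability tending to one:
\begin{equation}
\label{eq:post}
\mathcal E_3:\qquad 8\nu^2\|\nabla\cL(\hat w)\|^2\ge\epsilon^2\Lambda^2 .
\end{equation}

Collect all $\xi_i$ and $A_i$ in one vector $\omega\sim\mathcal N(0,I/d)$. Each answer is an affine function of $\omega$ whose coefficients are determined by the earlier answers. Let $\mathcal K$ be the common kernel of the linear parts of these functions. Conditioning on one answer at a time shows that, given the transcript, the component of $\omega$ in $\mathcal K^\perp$ is known and the component in $\mathcal K$ is $\mathcal N(0,I_{\mathcal K}/d)$.

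For a unit vector $e\perp V_{Q+1}$, let $\omega_e$ be the perturbation that adds $\epsilon a_ie$ to each $\xi_i$ and $eb_i^T$ to each $A_i$, including $A_0$. It changes $f_i(w)$ by
\[
\epsilon\,\ip ew\,\big(a_i+\chi(w)\ip{b_0+b_i}{w}\big).
\]
At every call, both $\ip ew$ and the last factor vanish, so the value and the gradient are unchanged. Hence $\omega_e\in\mathcal K$. Since $\ip e{\hat w}=0$ and $\chi(\hat w)=1$, the perturbation changes $\nabla\cL(\hat w)$ by $\epsilon\Lambda e$. Moreover $\ip{\omega_e}{\omega_{e'}}=\nu^2\ip e{e'}$.

We may assume $\Lambda\ne0$, and hence $\nu>0$. Take $d-Q-1\ge d/2$ orthonormal vectors $e\perp V_{Q+1}$. Condition further on the component of $\omega$ orthogonal to the corresponding $\omega_e$. The coordinates $\ip{\nabla\cL(\hat w)}e$ are then independent Gaussians of variance $\epsilon^2\Lambda^2/(\nu^2d)$, and (\ref{eq:ball}) proves the claim.

\emph{Step 4: choice of the perturbation.} Let $\eta=1536^{-2}$. Consider the indices $k\le m$ with $k>N-\lceil\eta N\rceil$ and $\hat r_k\le3N/4$. They form an interval $\{k_0,\dots,m\}$, over which all sums in $k$ range in this step. Put
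\[
\gamma_k=\frac1{1+\hat r_k},\qquad\Gamma=\sum_k\gamma_k .
\]
We show that $\Delta\gtrsim\Gamma$ on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. If the interval is empty, we take all $a_i$ and $b_i$ to be zero and there is nothing to prove.

Split the output according to when each direction was first probed:
\[
y_k=(P_{j_k}-P_{j_{k+1}})\hat w\quad(k_0\le k<m),\qquad y_m=P_{j_m}\hat w .
\]
These vectors are mutually orthogonal, and they satisfy $y_k\perp V_{j_k}$ and $\ip{y_k}{\hat w}=\|y_k\|^2$. Set
\[
b_0=\sum_k\gamma_ky_k,\qquad S=\ip{b_0}{\hat w}=\sum_k\gamma_k\|y_k\|^2 .
\]
The remaining coefficients are chosen sample by sample.
\begin{itemize}
\item If sample $i$ is unread, set $a_i=0$ and $b_i=0$.
\item If sample $i$ is called exactly once, in call $j_l$, set $b_i=0$ and $a_i=-\chi(w_{j_l})\ip{b_0}{w_{j_l}}$.
\item If sample $i$ is revisited, and its last call is $j$, set $a_i=0$ and $b_i=-\sum_{k:\,j_k<j}\gamma_ky_k$. Then $b_0+b_i\perp V_j$.
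\end{itemize}
Condition (\ref{eq:inv}) holds in each case.

The vector $y_k$ appears in at most $\hat r_k\le3N/4$ of the vectors $b_1,\dots,b_N$. Therefore
\begin{equation}
\label{eq:b}
\sum_{i=0}^N\|b_i\|^2\le\sum_k(1+\hat r_k)\gamma_k^2\|y_k\|^2=S,\qquad
\frac1N\sum_{i=1}^N\ip{b_i}{\hat w}\ge-\frac34S .
\end{equation}
For a sample called only in call $j_l$, only the $y_k$ with $k<l$ contribute to $a_i$. Thus $a_i=0$ unless $l>k_0$, and at most $\eta N$ of the $a_i$ are nonzero. Since $\|\chi(w)w\|\le2\rho$ and $\gamma_k$ is nondecreasing, $a_i^2\le4\rho^2\gamma_lS=256\gamma_lS/N$. Summing, and then applying the Cauchy--Schwarz inequality, gives
\begin{equation}
\label{eq:aa}
\sum_ia_i^2\le\frac{256S}N\min\{\Gamma,\eta N\}\le S,\qquad
\frac1N\sum_i|a_i|\le\frac{16\sqrt{\eta\Gamma S}}N .
\end{equation}

If $\Delta\ge\Gamma/144$, we are done. Otherwise, put $\gamma_{k_0-1}=0$. Summation by parts and (\ref{eq:new2}) give
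\[
N^2S=\sum_k(\gamma_k-\gamma_{k-1})N^2\|P_{j_k}\hat w\|^2\ge\frac\Gamma{72}-\gamma_m\Delta\ge\frac\Gamma{144}.
\]
The second bound in (\ref{eq:aa}) is then at most $192\sqrt\eta\,S=S/8$. Together with (\ref{eq:b}) and the first bound in (\ref{eq:aa}), this yields $\Lambda\ge S/8$ and $\nu^2\le2S$. By smoothness and (\ref{eq:post}),
\[
\Delta\ge\frac49N^2\|\nabla\cL(\hat w)\|^2\ge\frac49\cdot\frac{\epsilon^2N^2S}{1024}\gtrsim\Gamma .
\]

\emph{Step 5: conclusion.} Let $\psi(r)=1/(1+r)$ for $r\le3N/4$ and $\psi(r)=0$ otherwise. The sequence $\psi(\hat r_1),\dots,\psi(\hat r_m),1,\dots,1$ of length $N$ is nondecreasing. Its last $\lceil\eta N\rceil$ terms therefore carry at least a fraction $\eta$ of its sum, and they add up to at most $N-m+\Gamma$. Since $\psi$ is nonincreasing, (\ref{eq:new2}), Step~4 and Lemma~\ref{lem}(a) give
\[
\Delta\gtrsim N-m+\sum_{k=1}^m\psi\big(r_k(m)\big),\qquad m\le m^*.
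\]
If $m\ge N/2$, the right-hand side is at least $N^2\Psi^\circ/4$. If $m<N/2$, it is at least $N/2\ge N^2\Psi^\circ/8$, because $\Psi^\circ\le2/m^*\le4/N$.

For a sufficiently large $d$ that does not depend on the algorithm, $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ has probability at least $1/2$. On this event the rescaled instance is admissible and its gap is $\gtrsim\Psi^\circ$. Hence some admissible instance has expected gap $\gtrsim\Psi^\circ$, which proves the theorem.

\section{Proof of Corollary 1}

Write $\tau=\tau_p$. Let $\varphi(D)=\log(2+N/D)$ if $\tau<1$, and $\varphi(D)=N/D$ if $\tau\ge1$. We first fix $C_0\ge1$ sufficiently large. We then take $c_0\le1/2$ small enough that $C_0\lambda+1\le N/4$, which is possible because $1\le n_o\le c_0N$. For $l\le m$, define
\[
\sigma_l=T-t_l-\tau(m-l+1),\qquad\text{so that}\qquad r_i(m)=\min_{l\le i}\lfloor\sigma_l/\tau\rfloor .
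\]

\emph{Upper bounds.} Let $m\le N$ and $D\ge C_0\lambda$ satisfy $T\ge\max\{1,\tau\}m+D$. We send $m$ samples using one of three schedules, and write $k=m-l+1$.
\begin{itemize}
\item For $\tau>1$, take $n_c=\lceil n_o/(\tau-1)\rceil$. Then $n_c+n_o\le\tau n_c$, so $t_l\le\tau(l-1+n_c)$ and $\sigma_l\ge D-\tau n_c$.
\item For $\tau=1$, and for $\tau<1$ with equal blocks, take $n_c=\lceil\sqrt{Nn_o}\rceil$. Then $t_l\le l+n_c+n_o\lceil N/n_c\rceil\le l+4\sqrt{Nn_o}$, so $\sigma_l\ge D-1-4\sqrt{Nn_o}+(1-\tau)k$.
\item For $\tau<1$ with free block sizes, put $\beta=(1+\tau)/2$. Let $R_b$ be the number of samples in blocks $b,\dots,B$. Define these numbers backwards by $R_{B+1}=0$ and $R_b=\min\{m,\lceil R_{b+1}/\beta+n_o\rceil\}$, stopping when $m$ is reached. Then $B\lesssim\log(N/n_o)$ and $R_{b+1}\ge\beta R_b-2n_o$. A sample $l$ in block $b$ has $k\le R_b$ and $t_l=m-R_{b+1}+bn_o$. Hence $\sigma_l\ge D-(B+2)n_o+(\beta-\tau)k$.
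\end{itemize}
For large $C_0$, each case gives $\sigma_l\ge D/2+\max\{0,1-\tau\}k/2$, a bound that is nonincreasing in $l$. Thus $m$ is feasible and $\sum_i1/(1+r_i(m))\lesssim\varphi(D)$.

For (\ref{eq:long}), take $m=N$ and $D=s$. For (\ref{eq:short}), take $D=C_0\lambda$ and $m=\lfloor(T-D)/\max\{1,\tau\}\rfloor\ge N/4$. Then $N-m\lesssim s+\lambda$ and $\varphi(D)\lesssim\lambda$. In both cases Theorem~\ref{th} gives the stated upper bound.

\emph{Lower bound in (\ref{eq:short}).} We show that every schedule in the class has $m^*<N$ and $N^2\Psi\gtrsim s+\lambda$. Note that $N^2\Psi\ge N-m^*$.

Let $\tau>1$. The condition $\sigma_1\ge0$ for $m=m^*$ gives $N-m^*\ge(s+n_o)/\tau$. Moreover, every feasible $m$ has $r_i(m)\le N-m$. Hence $N^2\Psi\ge\min_{k\ge0}\{k+N/(1+k)\}\ge\sqrt N$.

Let $\tau\le1$ and put $D=T-m^*$, so that $N-m^*=s+D$. Let $B$ blocks contain the first $m^*$ samples, and let $R_b$ be the number of these samples in blocks $b,\dots,B$. Applying $\sigma_l\ge0$ to the first sample of block $b$ gives
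\begin{equation}
\label{eq:blocks}
\tau R_b+bn_o\le R_{b+1}+D\qquad(1\le b\le B),
\end{equation}
where $R_1=m^*$ and $R_{B+1}=0$. In particular $D\ge Bn_o>0$, so $m^*<N$. If $m^*<N/4$, the claim is immediate. Otherwise we show that $D\gtrsim\lambda$.
\begin{itemize}
\item If $\tau=1$, then $R_b-R_{b+1}\le D$, so $N/4\le BD\le D^2/n_o$.
\item If $\tau<1$, iterating (\ref{eq:blocks}) gives $m^*\le D\tau^{-B}/(1-\tau)$. With $x=D/n_o\ge B\ge1$, this reads $N/n_o\lesssim x\tau^{-x}$. Hence $x\gtrsim\log(N/n_o)$.
\item If $\tau<1$ and the blocks are equal, then $R_B\le D/\tau$. When $B\ge2$, also $n_c\le R_{B-1}\le2D/\tau^2$. Thus $N/4\le2BD/\tau^2\lesssim D^2/n_o$.
\end{itemize}

\emph{Lower bound in (\ref{eq:long}).} Fix any schedule and any feasible $m$, and put $k=N-m$. Let $X$ be $N^2$ times the expression minimized in $\Psi^\circ$. It suffices to show that $X\gtrsim\varphi(s)$. Since $X\ge k$, we may assume $k\le N/4$.

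If $\tau\ge1$, then $r_i(m)\le k+s/\tau\le3N/4$, so no term is omitted. Using $s\ge\sqrt N$, we get
\[
X\ge k+\frac m{1+k+s}\gtrsim\min\Big\{s,\frac Ns\Big\}=\frac Ns .
\]
If $\tau<1$, then $t_l\ge l$ gives $r_{N-j}(m)\le(s+j)/\tau\le3N/4$ for $k\le j\le\tau N/4$. Each of the $k$ unread samples contributes at least $1$ to $X$. Therefore
\[
X\ge\sum_{j=0}^{\lfloor\tau N/4\rfloor}\frac\tau{1+s+j}\ge\tau\log\Big(1+\frac{\tau N}{8s}\Big)\gtrsim\varphi(s)\asymp\log\frac Ns ,
\]
where we used $N/s\ge2$. Theorem~\ref{th} now gives (\ref{eq:long}).

\end{document}
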